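# Bayesian Optimisation with the Wrong Length Scale: Regret Asymptotically Equal to Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian Optimisation (BO) with the RBF kernel depends on a length scale. If it is too long, the objective falls outside the kernel's function space and the usual guarantees are lost. Existing remedies keep introducing shorter length scales, and their regret bounds exceed that of an oracle by a factor that grows with time. We ask what happens if the length scale is never corrected, and show that plain GP-UCB recovers by itself.

Suppose the objective lies in the function space of some length scale and has finitely many stationary points. Let the hyperparameters be chosen by any rule from a compact set, which need not contain a well-specified value. Then, almost surely, the confidence bounds eventually become valid and the regret is $\tilde O(\sqrt T)$. If the maximiser is unique, interior and nondegenerate, we determine the regret exactly:
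$$R_T=(1+o(1))\,\frac{d}{\sqrt{2d+4}}\;\sigma_N\beta_T\sqrt T,$$
where $\beta_T$ is the exploration bonus and $\sigma_N^2$ is the regulariser. The length scale does not appear, so the ratio to the actual regret of an oracle using the same bonus tends to one.

## 1 Introduction

Bayesian Optimisation searches for the maximum of a black-box function by fitting a Gaussian Process (GP) to the values seen so far. The GP needs a length scale, and for the RBF kernel this choice is drastic. The Reproducing Kernel Hilbert Space (RKHS) shrinks strictly as the length scale grows, so with too long a value the objective has infinite norm. For general query sequences, no polylogarithmic widening of the confidence bounds can make up for this (Proposition 5.2).

The accepted remedy is to try shorter length scales. A-GP-UCB [2] divides the length scale by a growth function $g(t)$, and its regret bound is a factor $g(T)^d$ above that of an oracle knowing the right value. LB-GP-UCB, proposed by Ziomek, Adachi and Osborne [18], balances a growing set of candidates and reduces the factor to $d\ln g(T)$. Both are motivated by an example in which an optimiser with too long a length scale sits at a local maximum and misses a narrow peak. This leaves a basic question unanswered. Does that optimiser stay there, and if it leaves, how much does the wrong length scale cost in the long run?

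We show that, on a generic objective, it leaves, and the wrong length scale costs nothing to first order. Even a misspecified GP-UCB concentrates its queries near stationary points of the objective. Such data can be explained by a function of small norm, so the exploration bonus eventually outgrows the model's error everywhere. Our contributions are as follows.

- We prove $\tilde O(\sqrt T)$ regret for unmodified GP-UCB on objectives outside its RKHS. The result covers fixed hyperparameters, maximum likelihood estimation (MLE) over a compact set and averaging under a compactly supported hyperprior. It allows anisotropic kernels and an unknown noise magnitude.
- We derive the exact first-order regret and show that it does not depend on the kernel hyperparameters.
- We show that MLE can suffer linear regret when its range of length scales is allowed to grow.

## 2 Problem Statement and Preliminaries

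We maximise $f$ on $\mathcal X=[0,1]^d$. In round $t$ we query $x_t$ and observe $y_t=f(x_t)+\epsilon_t$, where $\epsilon_t$ is $\sigma_\epsilon$-sub-Gaussian given $x_t$ and the past. We write $r(x)=\max f-f(x)$, $r_t=r(x_t)$ and $R_T=\sum_{t\le T}r_t$. The kernels are
$$k^\theta(x,x')=\omega\exp\big(-|L^{-1}(x-x')|^2\big),\qquad\theta=(\omega,L),$$
with $\omega>0$ and $L$ positive definite. A scalar $\theta$ stands for $\omega=1$ and $L=\theta I$.

Let $\mu_t^\theta$ and $\sigma_t^\theta$ be the posterior mean and standard deviation given the data *before* round $t$. They use a fixed regulariser $\sigma_N^2>0$, which need not equal $\sigma_\epsilon^2$. Dividing the observations by $\sigma_N$ and the kernel by $\sigma_N^2$, we may assume $\sigma_N=1$ throughout the analysis. With $\|\cdot\|_\theta$ the RKHS norm, put
$$\|u\|_t^2=\sum_{\tau<t}u(x_\tau)^2,\qquad\|u\|_{\theta,t}^2=\|u\|_\theta^2+\|u\|_t^2 .$$
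The usual posterior formulas are equivalent to
$$\sigma_t^\theta(x)=\sup_{\|u\|_{\theta,t}\le1}u(x),\qquad\langle\mu_t^\theta,u\rangle_{\theta,t}=\sum_{\tau<t}y_\tau u(x_\tau).\tag{1}$$

Fix a compact set $\Theta$ of hyperparameters. Comparing spectral densities gives two isotropic RBF kernels $k^-,k^+$, with RKHSs $\mathcal H_-\subset\mathcal H_+$, such that $\|u\|_+\le\|u\|_\theta\le\|u\|_-$ for all $\theta\in\Theta$. Hence $\sigma_t^-\le\sigma_t^\theta\le\sigma_t^+$. With $K_t^+$ the Gram matrix of the queries before round $t$, we measure the realised information gain by
$$\Gamma_t=\ln\det(I+K_t^+)=\sum_{\tau<t}\ln\big(1+\sigma_\tau^+(x_\tau)^2\big).$$
Constants $C,c>0$ may change from line to line. They may depend on the problem and the sample path, but not on $t$ or $x$. We use two known results.

**Theorem 2.1** ([1]; see also [16]). *With probability at least $1-\delta$, for all $t$ and all $u\in\mathcal H_+$,*
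$$\Big|\sum_{\tau<t}\epsilon_\tau u(x_\tau)\Big|\le\sigma_\epsilon\sqrt{\Gamma_t+2\ln(1/\delta)}\;\|u\|_{+,t}.$$

Almost surely this event holds for some $\delta>0$. We fix such a sample path, after which every argument is deterministic.

**Proposition 2.2** (Lemmas 5.3–5.4 and Theorem 5 of [12]). *For any set $\mathcal J$ of $N$ rounds, $\sum_{\tau\in\mathcal J}\sigma_\tau^+(x_\tau)^2\le C\ln^{d+1}(N+1)$.*

The version for subsets of rounds, also used in [6], holds because deleting the other observations only increases variances.

For $L=\theta I$, the RKHS has the orthonormal basis [13]
$$\sqrt{\omega(2/\theta^2)^{|\alpha|}/\alpha!}\;\,x^\alpha e^{-|x|^2/\theta^2},\qquad\alpha\in\mathbb N_0^d.\tag{2}$$
By Cauchy–Schwarz, its elements extend to entire functions with $|u(\xi)|\le\sqrt\omega\,\|u\|_\theta e^{2|\xi|^2/\theta^2}$. Our first assumption is therefore weaker than membership of some RBF RKHS.

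**Assumption 1.** $f$ extends to an entire function with $\|f\|_A:=\sup_{\xi\in\mathbb C^d}|f(\xi)|e^{-A|\xi|^2}<\infty$ for some $A$.

We take $A$ large enough that $\|u\|_A\le C\|u\|_+$. By Cauchy's estimates, each derivative of $u$ is bounded on $\mathcal X$ by $C\|u\|_A$.

We call $x\in\mathcal X$ *stationary* if it is a zero of
$$F(x)=\sum_{i=1}^d\big(x^{(i)}(1-x^{(i)})\,\partial_if(x)\big)^2 .$$
These are the critical points of $f$ restricted to the faces of the cube, including its interior and its corners.

**Assumption 2.** $f$ has finitely many stationary points.

This holds for every nonconstant $f$ when $d=1$, and for generic $f$ in every dimension (Proposition 5.1). The last assumption is needed only for the exact constant.

**Assumption 3.** $f$ has a unique maximiser $x^\star$, it is interior, and $H=-\nabla^2f(x^\star)$ is positive definite.

## 3 Self-Correction of GP-UCB

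We analyse the following procedure.

> **Algorithm 1** (GP-UCB with an arbitrary length scale rule)
>
> Query any finite list of initial points. Then, in each round $t$:
> 1. Choose a probability measure $\pi_t$ on $\Theta$ and a bonus $\beta_t>0$, using the past in any way.
> 2. Set $\mu_t=\int\mu_t^\theta\,d\pi_t$ and $\sigma_t=\int\sigma_t^\theta\,d\pi_t$.
> 3. Query $x_t\in\arg\max_{x\in\mathcal X}\ \mu_t(x)+\beta_t\sigma_t(x)$.

A point mass $\pi_t$ covers a fixed length scale, MLE over $\Theta$, and LB-GP-UCB with finitely many candidates. A general $\pi_t$ covers MCMC.

Let $Z\subset\mathcal X$ be finite and nonempty, and let $p\ge2$ be even. We measure how far the queries stray from $Z$ by
$$D(x)=\operatorname{dist}(x,Z)^p,\qquad Q_t=3+\sum_{\tau<t}D(x_\tau)^2 .$$
The first lemma, proven in Appendix A, approximates a function from inside the smallest RKHS. The error vanishes on $Z$ and decays much faster than the norm grows.

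**Lemma 3.1.** *For each $n\ge1$ there is a linear map $P_n$ into $\mathcal H_-$, of rank at most $Cn^d$, with the following properties. If $\|u\|_A<\infty$, then $u$ and $P_nu$ have the same derivatives of order below $p$ on $Z$, and*
$$\|P_nu\|_-\le C^n\|u\|_A,\qquad|u-P_nu|\le(C/n)^{n/2}\|u\|_A\,D\ \text{ on }\mathcal X .$$

It follows that the price of misspecification is an arbitrarily small power of $Q_t$. The next lemma holds for any query rule and is proven in Appendix B.

**Lemma 3.2.** *Let Assumption 1 hold and fix $\eta>0$.*

*(a) With $w_t=C(Q_t^\eta+\sqrt{\Gamma_t})$, we have $|f-\mu_t|\le w_t\sigma_t$ and $\|\nabla^2\mu_t\|\le w_t$ on $\mathcal X$.*

*(b) Let $\mathcal H_0\subset\mathcal H_+$ consist of the functions whose derivatives of order below $p$ vanish on $Z$. If $(u_i)$ is a fixed basis of a complement of $\mathcal H_0$, then*
$$\Gamma_t\le\sum_i\ln\|u_i\|_{+,t}^2+C\ln^{d+1}Q_t .$$

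It remains to control $Q_t$. The usual argument uses optimism to place the queries near the maximiser, but optimism is what a wrong length scale takes away. The next lemma, proven in Appendix C, does not need it, since the true error $w$ may be far larger than the bonus.

**Lemma 3.3.** *Suppose that $|f-\mu_t|\le w\sigma_t$ and $\|\nabla^2\mu_t\|\le w$ on $\mathcal X$, and that $1\le\beta_t\le w$. Then the point selected by Algorithm 1 satisfies $F(x_t)\le Cw^4\sigma_t(x_t)$.*

## 4 Regret Bounds and Proof Sketch

**Theorem 4.1.** *Let Assumptions 1 and 2 hold. Suppose that $\beta_t/\sqrt{\ln t}\to\infty$ and $\beta_t=O(\ln^Kt)$ for some $K$. Then, almost surely, Algorithm 1 satisfies $\Gamma_t=O(\ln t)$,*
$$\sup_{x\in\mathcal X}\frac{|f(x)-\mu_t(x)|}{\sigma_t(x)}=O(\sqrt{\ln t}),\qquad\text{and}\qquad R_T=O\Big(\max_{t\le T}\beta_t\cdot\sqrt{T\ln T}\Big).$$

*Proof.* Let $Z$ be the set of stationary points. The Łojasiewicz inequality [3, Theorem 6.4] states that continuous subanalytic functions $g,h$ on a compact subanalytic set, with $g^{-1}(0)\subset h^{-1}(0)$, satisfy $|h|^p\le C|g|$ for some $p$. Applying it to $F$ and $\operatorname{dist}(\cdot,Z)$, we choose an even $p$ with $D\le CF$ on $\mathcal X$.

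Lemma 3.2(a), and Lemma 3.3 with $w=w_t+\beta_t$, give
$$D(x_t)^2\le C(w_t+\beta_t)^8\sigma_t(x_t)^2$$
for all large $t$. Take $\eta=1/16$ and sum over $t<T$. As $w_t$ is nondecreasing, Proposition 2.2 yields
$$Q_T\le C\,Q_T^{1/2}(\ln T)^C .$$
Thus $Q_T$ is at most polylogarithmic in $T$.

Since $\|u_i\|_{+,t}^2\le Ct$, Lemma 3.2(b) now gives $\Gamma_t=O(\ln t)$. Applying Lemma 3.2(a) again with a small enough $\eta$ gives $w_t=O(\sqrt{\ln t})$. Hence eventually $w_t\le\beta_t$, and so $r_t\le2\beta_t\sigma_t(x_t)$. The regret bound follows from Cauchy–Schwarz and $\sum_{\tau<t}\sigma_\tau(x_\tau)^2\le C\Gamma_t$. ∎

**Theorem 4.2.** *Let Assumptions 1–3 hold. Suppose that, for some $\alpha>1/2$ and all large $t$,*
$$\beta_t\ge c(\ln t)^\alpha,\qquad1\le\frac{\beta_{t+1}}{\beta_t}\le1+\frac{C}{t\ln t}.$$
*Then, almost surely, Algorithm 1 satisfies*
$$\frac{R_T}{\sigma_N\beta_T\sqrt T}\to\frac{d}{\sqrt{2d+4}},\qquad\frac{\sum_{t\le T}(x_t-x^\star)(x_t-x^\star)^\top}{\sigma_N\beta_T\sqrt T}\to\frac{2H^{-1}}{\sqrt{2d+4}}.$$

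*Proof (sketch).* The full proof is in Appendix D. The main task is to show that, near $x^\star$, the posterior variance is asymptotically that of ordinary linear regression, which involves no kernel. For this we bound the total information gain from above, and show that learning the value and gradient at $x^\star$ already uses almost all of it. Any substantial uncertainty about the Hessian would push the total over the bound. The rescaled second-moment matrix of the queries then follows an explicit recursion, which converges to $I/\sqrt{2d+4}$. ∎

**Optimality.** The oracle is Algorithm 1 with $\Theta=\{\theta^\star\}$, where $f$ belongs to the RKHS of $k^{\theta^\star}$. Theorem 4.2 applies to it too. With the same bonus and regulariser, the ratio of the two *actual* regrets therefore tends to one.

Earlier work compares with the oracle's *bound*, $R^\star(T)\asymp\sqrt T(\ln T)^{d+1}$. Table 1 makes that comparison using the bonus of [18], which grows like $\theta^{-d/2}(\ln t)^{(d+1)/2}$ and, for fixed $\theta$, meets the conditions of both theorems. If each optimiser uses the bonus prescribed for its own length scale, the ratio of actual regrets tends to $(\theta^\star/\theta)^{d/2}$. This is below one when $\theta$ is too long.

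| Algorithm | $R_T/R^\star(T)$ | Extra conditions on $f$ |
|---|---|---|
| A-GP-UCB [2] | $O(g(T)^d)$ | none |
| LB-GP-UCB [18] | $O(d\ln g(T))$ | none |
| GP-UCB, any length scale | $O((\ln T)^{-d/2})$ | Assumption 2 |
| GP-UCB, any length scale | $\asymp(\ln T)^{-(d+1)/2}$ | Assumptions 2 and 3 |

*Table 1: Comparison for a fixed objective in some RBF RKHS, as $T\to\infty$.*

**Extension to arbitrary stationary sets.** Without Assumption 2 we still have $Q_t\le Ct$. Lemma 3.2(a) then shows that, for any $\eta>0$, the larger bonus $\beta_t=t^\eta$ is eventually valid and gives regret $\tilde O(T^{1/2+\eta})$.

## 5 Examples

The propositions in this section are proven in Appendix E.

**Hidden peaks and benchmarks.** In one dimension, Theorem 4.1 covers every nonconstant sum of a polynomial trend and finitely many Gaussian peaks, however narrow. It also covers the Michalewicz function $\sum_i\sin(\pi x^{(i)})\sin^{20}(i\pi(x^{(i)})^2)$, a benchmark in [18]. Its stationary points form a product of finite sets. It belongs to no RBF RKHS, because its analytic continuation does not vanish at infinity. More generally, Assumption 2 is generic.

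**Proposition 5.1.** *Let $f$ satisfy Assumption 1 and let $\theta>0$. For almost every $(a_0,a)\in\mathbb R^{1+d}$, the function $f+(a_0+a\cdot x)e^{-|x|^2/\theta^2}$ satisfies Assumption 2.*

**A space-filling design.** The confidence bound in Theorem 4.1 relies on the points that GP-UCB selects. It fails for queries that cover the domain evenly.

**Proposition 5.2.** *Let $d=1$, $\sigma_N=1$, $\epsilon_t=0$, $\Theta=\{1\}$ and $f(x)=e^{-4x^2}=k^{1/2}(x,0)$. Query the dyadic rationals in order of denominator. Then no $w_t=O(\ln^Kt)$ satisfies $|f-\mu_t|\le w_t\sigma_t$ on $\mathcal X$ for all large $t$.*

**MLE over a growing range.** The fixed upper limit on the length scale cannot simply be dropped.

**Proposition 5.3.** *Let $d=1$, $\sigma_N=1$, $\epsilon_t=0$ and $f(0)=f(1)=0<\max f$. Start from 25 queries in $\{0,1\}$, with both endpoints present. In round $t$, choose the length scale by MLE over $[1,t]$. Then GP-UCB with any positive bonus has $R_T=T\max f$.*

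One such function is $x(1-x)e^{-x^2}$, which satisfies Assumptions 1–3. Another is the one-dimensional Michalewicz function.

## 6 Related Work

The guarantees of [2, 15, 18] all require a well-specified length scale to be available eventually. Bogunovic and Krause [4] and Maran and Szepesvári [11] treat objectives outside the RKHS through a uniform approximation error, which enters the regret multiplied by $T$. Wang [14] shows that GP-UCB with MLE over a compact set has no regret in a Bayesian setting, with a Matérn prior whose true parameters lie in that set. For noise-free expected improvement, Bull [5] shows that estimated parameters can prevent convergence, and Yarotsky [17] gives a smooth counterexample for the RBF kernel.

The closest idea to Lemma 3.2 is the gap-adjusted misspecification of Liu, Yin and Wang [10]. They use a self-bounding argument to show that LinUCB tolerates errors proportional to the suboptimality gap. Their induction keeps the confidence sets valid from the first round, using a known norm bound. Here validity may be lost and has to be regained, which is the purpose of Lemma 3.3. That lemma rests on the classical gradient inequality for nonnegative functions [8]. Iwazaki [9] used concentration of the queries to reduce the realised information gain in the Bayesian setting.

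Fan, Tan and Wei [7] show that, for well-specified LinUCB on the unit ball of $\mathbb R^n$, the non-leading eigenvalues of the design matrix are asymptotically $\sqrt{2\beta^2T/(n+1)}$. With $n=d+1$ this corresponds to the constant in Theorem 4.2, so the constant for the linear problem is theirs. We show that an infinite-dimensional, misspecified and changing model has the same limit. Our proof does not use their result.

## 7 Conclusions

We showed that GP-UCB with a wrong RBF length scale escapes local maxima on generic objectives and, at a nondegenerate maximum, has the same first-order regret as the oracle. On such objectives, at a given bonus, adapting the length scale within a bounded range can only improve lower-order terms.

The main limitation is that the results are asymptotic for a fixed objective. We do not bound the escape time, and it can be very long because the bonus grows only polylogarithmically. Our results are thus compatible with the practical gains reported in [18].

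We also assume exact maximisation of the acquisition function, and we do not know whether Assumption 2 can be removed for polylogarithmic bonuses. Finally, we have not treated Matérn kernels. Their RKHS is the same set for every length scale, but their exact regret would need a different analysis.

## A Proof of Lemma 3.1

Let $\theta_-$ be the length scale of $k^-$ and put $\Phi(x)=e^{-|x|^2/\theta_-^2}$. Assume $\|u\|_A=1$. The entire function $u/\Phi=\sum_\alpha h_\alpha x^\alpha$ is bounded by $e^{A'|\xi|^2}$, where $A'=A+\theta_-^{-2}$. For $m=|\alpha|$, Cauchy's estimate on the polydisc of radius $\sqrt m$ gives $|h_\alpha|\le e^{A'dm}m^{-m/2}$.

Set $g=\Phi\sum_{|\alpha|<n}h_\alpha x^\alpha$. By (2) and $\alpha!\le m^m$, we have $\|g\|_-\le C^n$. On $\mathcal X$, every derivative of $u-g$ of order at most $p$ is bounded by
$$C\sum_{m\ge n}(m+1)^{d+p}e^{A'dm}m^{-m/2}\le(C/n)^{n/2}.$$

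By Hermite interpolation, there is a fixed linear map sending prescribed derivatives of order below $p$ on $Z$ to a polynomial multiple of $\Phi$ with those derivatives. Apply it to the derivatives of $u-g$, and add the result to $g$ to define $P_nu$. The added term has norm, and derivatives up to order $p$, at most $(C/n)^{n/2}$. Taylor's theorem at the nearest point of $Z$ gives the error bound. The map $P_n$ is linear and has rank at most $Cn^d$. ∎

## B Proof of Lemma 3.2

Take the least $n$ for which the error factor in Lemma 3.1 is at most $Q_t^{-1/2}$, and write $P=P_n$. As $n=o(\ln Q_t)$ when $Q_t\to\infty$, we get
$$\|Pu\|_-\le CQ_t^\eta\|u\|_A,\qquad|u-Pu|\le Q_t^{-1/2}\|u\|_AD,\qquad\|u-Pu\|_t\le\|u\|_A.\tag{3}$$

**(a)** The function $\Phi(x)\prod_{z\in Z}|x-z|^p$ lies in $\mathcal H_-$ and is comparable to $D$ on $\mathcal X$. Its $\|\cdot\|_{-,t}$ norm is thus at most $C\sqrt{Q_t}$. By (1), $Q_t^{-1/2}D\le C\sigma_t^-$. Hence $g=Pf$ satisfies $|f-g|\le C\sigma_t^-$.

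For $\theta\in\Theta$ and any $u$ in its RKHS, (1) gives
$$\langle\mu_t^\theta-g,u\rangle_{\theta,t}=\sum_{\tau<t}(f-g)(x_\tau)u(x_\tau)+\sum_{\tau<t}\epsilon_\tau u(x_\tau)-\langle g,u\rangle_\theta .$$
By (3), Theorem 2.1 and $\|u\|_{+,t}\le\|u\|_{\theta,t}$, it follows that
$$\|\mu_t^\theta-g\|_{\theta,t}\le C(Q_t^\eta+\sqrt{\Gamma_t}).$$
After enlarging the constant in $w_t$, this gives $|f-\mu_t^\theta|\le w_t\sigma_t^\theta$ and $\|\nabla^2\mu_t^\theta\|\le C\|\mu_t^\theta\|_+\le w_t$. Integrating against $\pi_t$ proves (a).

**(b)** Let $\mathcal M$ be the operator on $\mathcal H_+$ with quadratic form $\|u\|_{+,t}^2$, so that $\Gamma_t=\ln\det\mathcal M$. Let $\mathcal M_0$ be its compression to $\mathcal H_0$.

By the Schur complement formula, $\det\mathcal M/\det\mathcal M_0$ is a ratio of two Gram determinants of $(u_i)$ in $\mathcal H_+/\mathcal H_0$. The numerator uses the quotient of $\|\cdot\|_{+,t}$. The denominator uses the quotient of $\|\cdot\|_+$ and is a positive constant. Hadamard's inequality therefore gives
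$$\det\mathcal M\le C\det\mathcal M_0\prod_i\|u_i\|_{+,t}^2 .$$

Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $\mathcal M_0-I$. On $\mathcal H_0$ we have $|u|\le C\|u\|_+D$, so $\lambda_1\le CQ_t$. For every $n$, on the kernel of $P_n$ we have $\|u\|_t^2\le C(C/n)^nQ_t\|u\|_+^2$. This kernel has codimension at most $Cn^d$, so the min–max principle gives $\lambda_j\le CQ_te^{-j^{1/d}}$. Hence $\sum_j\ln(1+\lambda_j)\le C\ln^{d+1}Q_t$. ∎

## C Proof of Lemma 3.3

Let $U=\mu_t(x_t)+\beta_t\sigma_t(x_t)$ and $v=U-\mu_t$. Since $x_t$ maximises the acquisition function, $v\ge\beta_t\sigma_t\ge\sigma_t$ on $\mathcal X$. Therefore
$$|f-U|\le w\sigma_t+v\le2wv .$$
The two functions $\phi_\pm=2wv\pm(f-U)$ are thus nonnegative on $\mathcal X$. At $x_t$ they are at most $\varepsilon:=4w^2\sigma_t(x_t)$. Their second derivatives are bounded by $M=Cw^2$, and we take $C$ large enough that $\varepsilon\le M$.

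Fix a coordinate $i$, and let $b$ be the distance from $x_t^{(i)}$ to $\{0,1\}$. A step of length $h=b\sqrt{\varepsilon/M}$ in either direction along this coordinate stays in $\mathcal X$. Stepping downhill gives
$$0\le\varepsilon-h|\partial_i\phi_\pm(x_t)|+Mh^2/2,$$
so $b|\partial_i\phi_\pm(x_t)|\le2\sqrt{M\varepsilon}$. As $2\partial_if=\partial_i\phi_+-\partial_i\phi_-$, we obtain $F(x_t)\le4dM\varepsilon\le Cw^4\sigma_t(x_t)$. ∎

## D Proof of Theorem 4.2

Write $\ell=\ln t$, $\ell_\tau=\ln\tau$ and $s_t=\sigma_t(x_t)$. Inequalities are asserted for all large $t$. We use three conventions:

- "polylog" means $O(\ell^K)$ for some $K$.
- $\ell^{o(1)}$ means $O(\ell^\eta)$ for every $\eta>0$, and $\ell^{-o(1)}$ is the reciprocal of such a quantity.
- $\kappa\in(0,1)$ is an exponent that may decrease from line to line.

The assumptions on the bonus imply that $\beta_t$ is polylog, and that $\beta_\tau\asymp\beta_t$ for $t^{1/4}\le\tau\le t$.

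We work in the coordinates $z=(H/2)^{1/2}(x-x^\star)$. Then $r(z)=|z|^2+O(|z|^3)$, and $r(z)\asymp|z|^2$ on the whole domain. Define
$$\psi(z)=(1,z),\qquad V_t=\sum_{\tau<t}\psi(z_\tau)\psi(z_\tau)^\top,\qquad Y_t=1+\sum_{\tau<t}|z_\tau|^2,$$
and let $W_t=\operatorname{diag}(t,\ \beta_t\sqrt t\,I_d)$. We write $\|a\|_V^2=a^\top Va$.

Theorem 4.1 and the choice of $x_t$ give, for all $z$ in the domain,
$$(1-\ell^{-\kappa})\beta_t\sigma_t(z)-r(z)\le(1+\ell^{-\kappa})\beta_ts_t-r_t.\tag{4}$$
In particular,
$$r_t\le2\beta_ts_t,\qquad\sigma_t(z)\le C(|z|^2/\beta_t+s_t),\qquad\sum_{\tau<t}|z_\tau|^4\le C\beta_t^2\ell.\tag{5}$$

Call round $t$ *near* if $|z_t|\le1/(\beta_t\ell)$, and *far* otherwise. We also declare a sufficiently long initial stretch of rounds far. By (5), the number of far rounds before $t$ is polylog. Proposition 2.2 and (5) then give
$$\sum_{\tau<t\text{ far}}|z_\tau|^4\le\beta_t^2\ell^{o(1)}.\tag{6}$$

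### Step 1: the size of $V_t$

Fix $u_0,\dots,u_d\in\mathcal H_-$ with $u_0=1+O(|z|^2)$ and $u_i=z^{(i)}+O(|z|^2)$. For $a=(a_0,a')\in\mathbb R^{1+d}$, put
$$u_a=\sum_ia_iu_i=a\cdot\psi+O(|a||z|^2).$$
By (5), both $\|u_a\|_{+,t}$ and $\|u_a\|_{-,t}$ differ from $\|a\|_{V_t}$ by at most polylog${}\cdot|a|$.

Let $G_t=1+\sum_{t/2\le\tau\le t}s_\tau^2\le C\ell$. Some $\tau\in[t/2,t]$ has $s_\tau^2\le2G_t/t$. Since $\sigma_t^-\le\sigma_\tau$, (5) gives
$$\sigma_t^-(z)\le C\big(|z|^2/\beta_t+\sqrt{G_t/t}\big).\tag{7}$$
Apply $|u_a|\le\|u_a\|_{-,t}\,\sigma_t^-$ at $z=0$, and at $z$ parallel to $a'$ with $|z|^2=\beta_t\sqrt{G_t/t}$. The Taylor remainder can be absorbed because this radius tends to zero. We obtain
$$\frac t{G_t}a_0^2+\beta_t\sqrt{t/G_t}\,|a'|^2\le C\|u_a\|_{-,t}^2\le C\|a\|_{V_t}^2+\text{polylog}\cdot|a|^2 .$$
The left side is at least $c\sqrt t\,|a|^2$, so the last term can also be absorbed. Hence
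$$V_t\succeq c\operatorname{diag}\big(t/G_t,\ \beta_t\sqrt{t/G_t}\,I_d\big),\qquad\|u_a\|_{\pm,t}=(1+O(t^{-1/5}))\|a\|_{V_t}.\tag{8}$$

Lemma 3.2(b) with $Z=\{x^\star\}$ and $p=2$, for which $Q_t$ is polylog by (5), now gives
$$\Gamma_t\le\ell+d\ln Y_t+\ell^{o(1)}.\tag{9}$$
By (5) and Cauchy–Schwarz, $Y_t\le C\beta_t\sqrt{t\ell}$. Conversely, compressing $\mathcal M\succeq I$ to the span of $u_0,\dots,u_d$ gives $\Gamma_t\ge\ln\det V_t-C$. With (8), these bounds show that
$$|\Gamma_t-(1+d/2)\ell|\le\ell^{o(1)}.$$
Taking differences,
$$\sum_{t/\ell\le\tau\le t}s_\tau^2\le\ell^{o(1)}.\tag{10}$$
So $G_t\le\ell^{o(1)}$. Summing $|z_\tau|^2\le C\beta_\tau s_\tau$ over dyadic blocks gives $Y_t\le\ell^{o(1)}\beta_t\sqrt t$. Together with (8), this yields
$$\ell^{-o(1)}W_t\preceq V_t\preceq\ell^{o(1)}W_t.\tag{11}$$

### Step 2: uncertainty about the Hessian is negligible

We claim that
$$\|u\|_{+,t}\le1\quad\Longrightarrow\quad\|\nabla^2u(0)\|\le\ell^{-\kappa}/\beta_t.\tag{12}$$
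Use (3) with $Z=\{x^\star\}$ and $p=4$. The function $Pu$ has the same Hessian at $0$ as $u$, and $\|Pu\|_{-,t}\le\ell^{o(1)}$. It therefore suffices to prove the bound when $\|u\|_{-,t}\le1$. For such $u$, write
$$u(z)=a\cdot\psi(z)+b|z|^2+q(z)+O(|z|^3),$$
where $q$ is a trace-free quadratic form with operator norm $\|q\|$.

Let $\mathcal J$ be the set of near rounds in $[t^{1/4},t^{1/2}]$. This interval contains at least $c\ell/\ln\ell$ disjoint windows $[t'/\ell,t')$. On each window, (11) gives $\sum|z_\tau|^2\ge\ell^{-o(1)}\beta_t\sqrt{t'}$, so $\sum|z_\tau|^4\ge\ell^{-o(1)}\beta_t^2$ by Cauchy–Schwarz. Removing far rounds with (6) gives the first bound below. The second follows from (5) and the definition of a near round:
$$\sum_{\mathcal J}|z_\tau|^4\ge\beta_t^2\ell^{1-o(1)},\qquad\sum_{\mathcal J}|z_\tau|^6\le C.\tag{13}$$

*The trace-free part.* Assume $q\ne0$. Take a near round $\tau<t$, and let $\operatorname{avg}$ denote the average over the sphere $|z|=|z_\tau|$. On this sphere, $|r(z)-r_\tau|\le C\ell_\tau^{-1}\beta_\tau s_\tau$. Hence (4) gives
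$$\operatorname{avg}\big((\sigma_\tau^-)^2\big)\le(1+\ell_\tau^{-\kappa})s_\tau^2 .$$

The functions $1,z^{(1)},\dots,z^{(d)},q$ are orthogonal on the sphere. Let $\chi_j$ be their normalisations. If $(e_k)$ is an orthonormal basis for $\|\cdot\|_{-,\tau}$, then $(\sigma_\tau^-)^2=\sum_ke_k^2$. Bessel's inequality and Cauchy–Schwarz give, for any nonzero $g_j\in\mathcal H_-$,
$$\operatorname{avg}\big((\sigma_\tau^-)^2\big)\ge\sum_j\sum_k\operatorname{avg}(e_k\chi_j)^2\ge\sum_j\frac{\operatorname{avg}(g_j\chi_j)^2}{\|g_j\|_{-,\tau}^2}.$$
Choose the $g_j$ to be $u_0,\dots,u_d,u$. Up to factors $1+O(|z_\tau|)$, the first numerator is $1$ and the next $d$ are $|z_\tau|^2/d$. The last is at least $c\|q\|^2|z_\tau|^4-C|z_\tau|^6$. Using (8), $\sum_{i=1}^d1/(V_\tau)_{ii}\ge d^2/Y_\tau$ and $\|u\|_{-,\tau}\le1$, we get
$$(1+\ell_\tau^{-\kappa})s_\tau^2\ge\frac1\tau+\frac{d|z_\tau|^2}{Y_\tau}+\mathbf 1_{\tau\in\mathcal J}\big(c\|q\|^2|z_\tau|^4-C|z_\tau|^6\big).\tag{14}$$
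If $z_\tau=0$, this follows from $u_0$ alone.

We sum (14) over the near rounds $\tau<t$. Over all rounds, the first two terms on the right add up to at least $\ell+d\ln Y_t$. There are only polylog many far rounds, so their contribution to these logarithmic sums is $O(\ln\ell)$.

For the left side, Proposition 2.2 shows that the $N$th largest value of $\sigma_\tau^+(x_\tau)^2$ is at most $C\ln^{d+1}(N+1)/N$. This sequence is square-summable. Since $y\le\ln(1+y)+y^2/2$ for $y\ge0$, we get $\sum_{\tau<t}s_\tau^2\le\Gamma_t+C$. Splitting at $\ln\tau=\sqrt\ell$ and using $\Gamma_\tau=O(\ell_\tau)$ also gives
$$\sum_{\tau<t\text{ near}}\ell_\tau^{-\kappa}s_\tau^2\le C\ell^{1-\kappa/2}.$$
By (9), the main terms cancel, leaving $\|q\|^2\sum_{\mathcal J}|z_\tau|^4\le\ell^{1-\kappa}$. By (13), $\|q\|\le\ell^{-\kappa}/\beta_t$.

*The trace part.* Apply $|u|\le\sigma_t^-$ and (7) at $0$ and on the sphere of radius $t^{-1/4}$. This gives $|a_0|\le t^{-1/2}\cdot{}$polylog and $|a'|\le t^{-1/4}\cdot{}$polylog. By (11), $\sum_{\mathcal J}(a\cdot\psi(z_\tau))^2=o(1)$. Since $\sum_{\mathcal J}u(z_\tau)^2\le1$, the triangle inequality and (13) give
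$$(|b|-\|q\|)\Big(\sum_{\mathcal J}|z_\tau|^4\Big)^{1/2}\le C .$$
So $|b|\le\ell^{-\kappa}/\beta_t$, which proves (12).

### Step 3: the kernel drops out

Let $\bar\sigma_t(z)=\|\psi(z)\|_{V_t^{-1}}$. We show that
$$|\sigma_t(z)-\bar\sigma_t(z)|\le\ell^{-\kappa}\big(\bar\sigma_t(z)+|z|^2/\beta_t\big)\qquad\text{for }|z|\le1/(\beta_t\ell).\tag{15}$$

For the lower bound, test (1) with the functions $u_a$ and use (8):
$$\sigma_t^-(z)\ge(1-Ct^{-1/5})\bar\sigma_t(z)-Ct^{-1/4}|z|^2 .$$

For the upper bound, let $\|u\|_{+,t}\le1$ and write $u=a\cdot\psi+e$, where $a\cdot\psi$ is the first-order Taylor polynomial at $0$. By (12) and the bound on third derivatives, $|e(z)|\le\ell^{-\kappa}|z|^2/\beta_t$ whenever $|z|\le C/(\beta_t\ell)$.

Let $V'$ be the part of $V_t$ coming from the near rounds in $[t/\ell,t)$. By (11) and the count of far rounds, $V'\succeq(1-\ell^{-\kappa})V_t$. By (5) and (10), the sum of $e(z_\tau)^2$ over these rounds is at most $\ell^{-\kappa}$. As $\|u\|_t\le1$, we get $\|a\|_{V_t}\le1+\ell^{-\kappa}$. Hence
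$$u(z)\le(1+\ell^{-\kappa})\bar\sigma_t(z)+\ell^{-\kappa}|z|^2/\beta_t .$$
Taking the supremum over $u$ bounds $\sigma_t^+(z)$ and proves (15).

### Step 4: the queries are centred

Put $\rho_t^2=\beta_t/\sqrt t$, $\zeta_t=z_t/\rho_t$ and $S_t=\sum_{\tau<t}z_\tau$. Then
$$\tilde V_t:=W_t^{-1/2}V_tW_t^{-1/2}=\begin{pmatrix}1-1/t&m_t^\top\\m_t&\Lambda_t\end{pmatrix},\qquad m_t=\frac{S_t}{t\rho_t},\qquad\Lambda_t=\frac{\sum_{\tau<t}z_\tau z_\tau^\top}{\beta_t\sqrt t}.$$
By (11), both $\tilde V_t$ and its inverse have norm at most $\ell^{o(1)}$. With $N_t(\zeta)=\|\psi(\zeta)\|_{\tilde V_t^{-1}}$, we have $\beta_t\bar\sigma_t(\rho_t\zeta)=\rho_t^2N_t(\zeta)$.

In a near round, (5) and (15) give $|\zeta_t|^2\le CN_t(\zeta_t)$, so $|\zeta_t|\le\ell^{o(1)}$. The same bound holds for every maximiser of $N_t(\zeta)-|\zeta|^2$ over $\mathbb R^d$, so (15) applies there too. Hence (4) gives
$$N_t(\zeta_t)-|\zeta_t|^2\ge\max_{\zeta\in\mathbb R^d}\big(N_t(\zeta)-|\zeta|^2\big)-\ell^{-\kappa}.\tag{16}$$

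With $n=1-1/t$ and $\Sigma=\Lambda_t-m_tm_t^\top/n$, block inversion gives
$$N_t(\zeta)^2=1/n+(\zeta-m_t/n)^\top\Sigma^{-1}(\zeta-m_t/n).$$
In an eigenbasis of $\Sigma$, flip the sign of each coordinate of $\zeta_t$ that has the same sign as the corresponding coordinate of $m_t$. This preserves $|\zeta_t|$ and increases $N_t^2$ by at least $4(\zeta_t\cdot m_t)_+/\|\Sigma\|$. By (16), $\zeta_t\cdot m_t\le\ell^{-\kappa}$.

Now sum the identity $|S_{\tau+1}|^2-|S_\tau|^2=2S_\tau\cdot z_\tau+|z_\tau|^2$. The inner product is at most $\beta_\tau\sqrt\tau\,\ell_\tau^{-\kappa}$ in near rounds and at most $C\tau$ in far rounds. Thus
$$|S_t|^2\le C\beta_tt^{3/2}\ell^{-\kappa}+t\cdot\text{polylog},$$
which gives $|m_t|\le\ell^{-\kappa}$. Consequently, (16) also holds with $N_t(\zeta)$ replaced by $\sqrt{1+\zeta^\top\Lambda_t^{-1}\zeta}$.

### Step 5: convergence

Let $\lambda$ be the smallest eigenvalue of $\Lambda_t$, and put $j(y)=\sqrt{1+y/\lambda}-y$. Then
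$$\sqrt{1+\zeta^\top\Lambda_t^{-1}\zeta}-|\zeta|^2\le j(|\zeta|^2),$$
with equality along the bottom eigenvector. On $y\ge0$, the concave function $j$ is maximised at
$$\varphi(\lambda)=\Big(\frac1{4\lambda}-\lambda\Big)_+ .$$
Moreover, $-j''\ge\ell^{-o(1)}$ between this point and $|\zeta_t|^2$. In a near round, (16) therefore gives
$$\big||\zeta_t|^2-\varphi(\lambda)\big|\le\ell^{-\kappa},\qquad\zeta_t^\top(\lambda^{-1}I-\Lambda_t^{-1})\zeta_t\le\ell^{-\kappa}.$$
The second inequality implies $0\le\zeta_t^\top(\Lambda_t-\lambda I)\zeta_t\le\ell^{-\kappa}$. By the assumption on the bonus,
$$\Lambda_{t+1}=\frac{\beta_t\sqrt t}{\beta_{t+1}\sqrt{t+1}}\Big(\Lambda_t+\frac{\zeta_t\zeta_t^\top}t\Big)=\Lambda_t+\frac1t\Big(\zeta_t\zeta_t^\top-\frac{\Lambda_t}2+O(\ell^{-\kappa})\Big).$$

Let $\lambda_\star=1/\sqrt{2d+4}$, which solves $\varphi(\lambda_\star)=d\lambda_\star/2$. Let $E_t=\|\Lambda_t-\lambda_\star I\|_F^2$, in the Frobenius norm. In a near round,
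$$\begin{aligned}t(E_{t+1}-E_t)&=2(\lambda-\lambda_\star)\varphi(\lambda)-E_t-\lambda_\star\operatorname{tr}(\Lambda_t-\lambda_\star I)+o(1)\\&\le-E_t+2(\lambda-\lambda_\star)\big(\varphi(\lambda)-\varphi(\lambda_\star)\big)+o(1)\\&\le-E_t+o(1).\end{aligned}$$
The first inequality uses $\operatorname{tr}\Lambda_t\ge d\lambda$, and the second uses that $\varphi$ is nonincreasing. So $tE_{t+1}-(t-1)E_t\le o(1)$.

In a far round, $\|\Lambda_{t+1}-\Lambda_t\|\le Ct^{-1/2}$, so the same difference is at most $\sqrt t\,\ell^{o(1)}$. There are only polylog many far rounds. Summing gives $TE_{T+1}=o(T)$, that is, $\Lambda_T\to\lambda_\star I$.

Returning to the original coordinates gives the second limit in the theorem. Finally, $r_t=(1+o(1))|z_t|^2$ in near rounds, while far rounds contribute only polylog regret. Hence $R_T/(\beta_T\sqrt T)\to d\lambda_\star$. Undoing the normalisation restores the factor $\sigma_N$. ∎

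## E Proofs for Section 5

**Proof of Proposition 5.1.** Fix a face of positive dimension. On its affine hull, consider the gradient of the perturbed function along the face, as a map of $(x,a_0,a)$. This map is a submersion, because the affine factor can vanish at $x$ while having any gradient. By Sard's parametric transversality theorem, for almost every $(a_0,a)$ all critical points on the hull are nondegenerate. They are then isolated, so finitely many lie in the compact face. The cube has finitely many faces. ∎

**Proof of Proposition 5.2.** Suppose such a $w_t$ exists. Let $\mathbf y$ and $K_t$ be the observations and Gram matrix before round $t$. The chain rule for Gaussian densities gives
$$\|\mu_t\|_\theta^2\le\mathbf y^\top(I+K_t)^{-1}\mathbf y=\sum_{\tau<t}\frac{(f-\mu_\tau)(x_\tau)^2}{1+\sigma_\tau(x_\tau)^2},$$
which is polylog by Proposition 2.2.

Functions of unit norm are uniformly Lipschitz, and the queries contain a grid of spacing $O(1/t)$. By (1), $\sigma_t\le Ct^{-1/3}$. The entire function $h=(f-\mu_t)e^{x^2}$ is therefore $O(t^{-1/4})$ on $[0,1]$, and polylog on the complex disc of radius $3$. The maximum principle for $\ln|h|$ on this disc slit along $[0,1]$ gives $|h|\le t^{-\kappa}$ on the unit disc, for some $\kappa>0$. So every Taylor coefficient of $h$ is at most $t^{-\kappa}$ in modulus.

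The coefficient of $x^{2n}$ in $fe^{x^2}$ has modulus $3^n/n!$. By (2), the one in $\mu_te^{x^2}$ has modulus at most $\|\mu_t\|_\theta2^n/n!$. For $n$ a large multiple of $\ln\ln t$, their difference is at least $1/n!=t^{-o(1)}$, a contradiction. ∎

**Proof of Proposition 5.3.** Suppose that the queries before round $t\ge26$ consist of $n_0\ge1$ at $0$ and $n_1\ge1$ at $1$. All observations vanish, so $\mu_t=0$. The likelihood is proportional to
$$\big((1+n_0)(1+n_1)-n_0n_1e^{-2/\theta^2}\big)^{-1/2},$$
which increases with $\theta$. Thus MLE selects $\theta=t$.

Let $g$ be the posterior process, so that $(\sigma_t^2)''=2\operatorname{Var}(g')+2\operatorname{Cov}(g,g'')$. The test function $u(x')=(x'-x)e^{-(x'-x)^2/t^2}$ has $u'(x)=1$ and $\|u\|_{\theta,t}^2\le t^2/2+t\le t^2$. Hence $\operatorname{Var}(g'(x))\ge t^{-2}$.

Any $u$ with $\|u\|_{\theta,t}\le1$ has $|u'|\le\sqrt2/t$, and has modulus at most $1/5$ at some queried point. So $\sigma_t\le1/5+\sqrt2/26<1/\sqrt{12}$. Since $\operatorname{Var}(g'')\le12/t^4$, we get $|\operatorname{Cov}(g,g'')|<t^{-2}$.

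Thus $\sigma_t^2$ is strictly convex, and the next query is again an endpoint. The claim follows by induction. ∎
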